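# The Minimax Rate of Online Nonconvex Optimization under Inexact Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of stationary points of $L$-smooth, time-varying losses on $\mathbb R^p$ from one inexact function value per time step. Let $V$ bound the initial gap plus the cumulative drift, and let $B$ bound the cumulative oracle error. Robert and Bianchin showed that a two-point direct search attains an average gradient norm of order $\sqrt{Lp(V+B)/T}$. We prove that the best achievable order is
$$\sqrt{L\min\Big\{V,\ \frac{pV+B\sqrt{p/\Lambda}}{T}\Big\}},\qquad \Lambda=\min\Big\{p,\ \log\Big(e+\frac{B}{\sqrt p\,V}\Big)\Big\}.$$
The upper and lower bounds agree up to universal constants for all values of the parameters. The upper bound is attained by a direct search that only compares observed values. The lower bound holds for all randomized algorithms, against oracles that may react to past queries. We also give a method that needs no knowledge of $V$, $B$, or $T$. After a burn-in it attains the order $\sqrt{L(pV+\sqrt pB)/T}$, and its local regret is nearly linear in $pV+\sqrt pB$.

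## 1. Introduction

### 1.1. Motivation

In online control and learning, a decision must often follow a changing objective that can only be measured approximately. We consider the problems
$$\min_{u\in\mathbb R^p}\Phi_t(u),\qquad t=0,1,2,\dots,$$
where a single inexact value $\tilde\Phi_t(u_t)$ is observed at time $t$. Two effects limit the accuracy: the cumulative drift $D_T$ of the losses and the cumulative error $B_T$ of the oracle.

Robert and Bianchin [1] analyze a method that compares the current point with one random trial point, at distance about $\delta_t$, and keeps the better of the two. With $\Delta$ the initial gap and sums taken over even $t<T$, their main theorem states that
$$\frac1{\sqrt{2\pi p}}\sum_t\delta_t\,\mathbb E\|\nabla\Phi_t(u_t)\|\le\Delta+\frac L4\sum_t\delta_t^2+2D_T+2B_T.\tag{1.1}$$

This bound gives drift and oracle error the same weight. To certify accuracy $\varepsilon$, both must average $O(\varepsilon^2/(pL))$ per step. We show that this requirement is necessary for the drift, while the oracle error can be larger by a factor of order $\sqrt{p\Lambda}$, and no more.

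### 1.2. Related works

The analysis in [1] extends the static stochastic three-point method [3]. A sequel [2] obtains the order $\sqrt{Lp(\Delta+D_T)/T}$ with a one-point rule and exact values. Neither [1] nor [2] proves a lower bound. Local regret was introduced in [4], and bandit versions under a variation budget were studied in [5].

For static problems with errors bounded by $b$, the standard finite-difference guarantee has the floor $\sqrt{pLb}$ [6], as does (1.1). In static *convex* optimization, error tolerances proportional to $p^{-1/2}$ and lower bounds based on hiding a direction are known [7–10]. The appearance of $\sqrt p$ therefore has precedent. The closest result is that of Loginov et al. [10], who determine the tolerable error for highly smooth, strongly convex functions up to a factor $\min\{\sqrt p,\sqrt{\log 4T}\}$. We treat nonconvex drifting losses, bound the errors only in sum, and leave no logarithmic gap. For static nonconvex problems with exact values, Xia and Yuan [11] prove that $\Omega(pL\Delta/\varepsilon^2)$ evaluations are needed when $p$ is large in terms of $\varepsilon$. Our lower bound uses drift and holds in every dimension.

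Several of our tools come from earlier work.

- Probing far while stepping a short distance is the rescaled mutation of evolution strategies [12].
- Signs of mirrored differences are used in [13], and their concentration on the sphere in [14].
- Searching over dyadic radii appears in [15], and our radius update resembles AdaGrad [16].
- The lower bound uses independent phases as in [17], a bounded change of variables as in [18], and a count of informative answers similar to that of the Ladder mechanism [19].

### 1.3. Statement of contributions

We make three contributions.

First, we give a two-point method that satisfies (1.1) with $2D_T+2B_T$ replaced by $D_T+6(D_T+B_T)/\sqrt p$, for every probing schedule (Theorem 3.1). The method of [1] cannot satisfy such a bound (Example 3.2).

Second, we determine the minimax rate up to universal constants (Theorem 4.3). This is the main result. It requires a multi-direction method that withstands errors concentrated on few time steps (Theorem 3.3), and a lower bound in which drift and oracle error act together (Theorem 4.2).

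Third, we give a method that tunes its own radius (Theorem 3.5). Its average gradient norm tends to zero whenever $D_T+B_T=o(T)$. The corresponding guarantee for the untuned schedule of [1] requires $D_T+B_T=o(\sqrt T)$. We also bound the local regret of this method without assuming bounded gradients (Proposition 3.6).

### 1.4. Comparison with related methods

Table 1 lists bounds on the time-averaged expected gradient norm, up to constants. Each upper bound also bounds the minimum over time.

| Method | Tuned to $V,B,T$ | Stationarity |
|---|---|---|
| Two-point search [1] | yes | $\sqrt{L(pV+pB)/T}$ |
| Two-point search [1], $\delta_t=(t+1)^{-1/2}$ | no | $\sqrt{p/T}\,(V+B+L\log T)$ |
| One-point search [2], $B=0$ only | yes | $\sqrt{LpV/T}$ |
| **Algorithm 1** | yes | $\sqrt{L(pV+\sqrt pB)/T}$ |
| **Algorithm 2** | yes | $\sqrt{L(pV+\sqrt{p/\Lambda}\,B)/T}$ |
| **Algorithm 3**, after burn-in | no | $\sqrt{L(pV+\sqrt pB+Lr_0^2)/T}$ |
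| **Lower bound** | any method | $\sqrt{L\min\{V,(pV+\sqrt{p/\Lambda}\,B)/T\}}$ |

*Table 1. Here $r_0>0$ is an arbitrary initial radius. Algorithm 3 uses $L$, whereas the schedule in the second row does not.*

### 1.5. Paper organization and notation

Section 2 states the model, Section 3 analyzes the algorithms, and Section 4 proves the lower bound and the minimax theorem. Section 5 concludes, and Appendix A contains two elementary lemmas.

For even $T\ge2$, let $[T]_2=\{0,2,\dots,T-2\}$. The unit sphere of $\mathbb R^p$ is $\mathbb S$. We write $z_+=\max\{z,0\}$ and set $\operatorname{sgn}0=1$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2. Problem formulation

An algorithm is given a starting point $x_0$. At time $t$ it selects $u_t\in\mathbb R^p$, using past observations and private randomness, and observes $y_t=\tilde\Phi_t(u_t)$.

**Assumption 2.1 (Losses).** The sequence $(\Phi_t)$ is deterministic. Each $\Phi_t$ has an $L$-Lipschitz gradient and satisfies $\Phi_t\ge\Phi_{\rm low}$. The drifts $d_t=\sup_u|\Phi_{t+1}(u)-\Phi_t(u)|$ are finite.

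**Assumption 2.2 (Oracle).** The continuous function $\tilde\Phi_t$ may depend measurably on $u_0,\dots,u_{t-1}$. There are deterministic numbers $b_t$, unknown to the algorithm, such that $\sup_u|\tilde\Phi_t(u)-\Phi_t(u)|\le b_t$.

Both assumptions are in force throughout. The proof of (1.1) covers such oracles, and dependence on past queries arises in the control application of [1]. An oracle that does not depend on past queries is called *oblivious*. We set
$$\Delta=\Phi_0(x_0)-\Phi_{\rm low},\qquad D_T=\sum_{t<T}d_t,\qquad B_T=\sum_{t<T}b_t,\qquad V_T=\Delta+D_T.$$

**Problem 2.3 (Best achievable stationarity).** Given $p,T\ge1$, $L,V>0$, and $B\ge0$, determine
$$\mathcal R=\inf_{\text{algorithms}}\ \sup_{V_T\le V,\ B_T\le B}\ \frac1T\sum_{t<T}\mathbb E\|\nabla\Phi_t(u_t)\|.$$

The answer will be expressed through
$$\ell=\log\Big(e+\frac B{\sqrt p\,V}\Big),\quad\Lambda=\min\{p,\ell\},\quad W=pV+B\sqrt{\frac p\Lambda},\quad\varepsilon_\star=\sqrt{L\min\Big\{V,\frac WT\Big\}}.\tag{2.1}$$

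## 3. Direct-search methods with separate probing and stepping

### 3.1. Method description and stationarity guarantees

Our methods maintain an *incumbent* $x_t$ and query points around it. The first one compares two mirrored points and then takes a step whose length is of order $1/\sqrt p$ times the probing radius.

> **Algorithm 1 (Mirrored two-point search).** Given positive numbers $(\delta_t)$, for $t=0,2,4,\dots$:
> 1. Draw $v$ uniformly from $\mathbb S$ and set $r=\sqrt p\,\delta_t/12$.
> 2. Query $u_t=x_t+rv$ and $u_{t+1}=x_t-rv$. Let $Y=y_t-y_{t+1}$.
> 3. Set $x_{t+2}=x_t-\frac{\delta_t}2\operatorname{sgn}(Y)\,v$.

**Theorem 3.1 (Stationarity of Algorithm 1).** For every even $T\ge2$,
$$\frac1{\sqrt{2\pi p}}\sum_{t\in[T]_2}\delta_t\,\mathbb E\|\nabla\Phi_t(x_t)\|\le\Delta+\frac L4\sum_{t\in[T]_2}\delta_t^2+D_T+\frac{6(D_T+B_T)}{\sqrt p}.\tag{3.1}$$

*Proof.* Condition on the history before time $t$. Write $x=x_t$, $g=\nabla\Phi_t(x)$, and $\beta_t=b_t+b_{t+1}+d_t$. Define
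$$h(v)=\Phi_t(x+rv)-\Phi_t(x-rv)-2r\langle g,v\rangle.$$
This function is odd. On the unit ball, smoothness gives $|h|\le Lr^2$ and $\|\nabla h\|\le2Lr^2$. Moreover,
$$|Y-2r\langle g,v\rangle|\le|h(v)|+\beta_t.\tag{3.2}$$
Hence $2r\operatorname{sgn}(Y)\langle g,v\rangle\ge|Y|-|h(v)|-\beta_t$. For any $\eta>0$, smoothness then yields
$$\Phi_t(x)-\Phi_t\big(x-\eta\operatorname{sgn}(Y)v\big)\ge\frac\eta{2r}\big(|Y|-|h(v)|-\beta_t\big)-\frac{L\eta^2}2.\tag{3.3}$$
By (3.2) again, the right-hand side is at least
$$\eta|\langle g,v\rangle|-\frac\eta r\big(|h(v)|+\beta_t\big)-\frac{L\eta^2}2.$$

Lemma A.2 gives $\mathbb E|\langle g,v\rangle|\ge\sqrt{2/(\pi p)}\,\|g\|$ and $\mathbb E|h(v)|\le2\sqrt2Lr^2/\sqrt p$. With $\eta=\delta_t/2$ and $r=\sqrt p\,\delta_t/12$, we obtain
$$\mathbb E[\Phi_t(x_t)-\Phi_t(x_{t+2})]\ge\frac{\delta_t\|g\|}{\sqrt{2\pi p}}-\Big(\frac{\sqrt2}{12}+\frac18\Big)L\delta_t^2-\frac{6\beta_t}{\sqrt p}.$$
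The constant in parentheses is less than $1/4$. Take total expectations, sum over $[T]_2$, and use Lemma A.1(i) and $\sum\beta_t\le B_T+D_T$. ∎

For $p\ge36$, no coefficient in (3.1) exceeds its counterpart in (1.1), and the coefficient of $B_T$ is smaller by the factor $\sqrt p/3$. If $V_T\le V$ and $B_T\le B$, the constant choice $\delta_t^2=8(7V+6B/\sqrt p)/(LT)$ gives
$$\frac2T\sum_{t\in[T]_2}\mathbb E\|\nabla\Phi_t(x_t)\|\le2\sqrt{\frac{\pi L(7pV+6\sqrt pB)}T}.\tag{3.4}$$

**Example 3.2 (The accept–reject rule cannot attain (3.4)).** Let $\Phi_t\equiv\Phi=\frac L2\|\cdot-u^\star\|^2$, where $g=\nabla\Phi(x_0)$ satisfies $\|g\|^2=pLb/\log T$. Let $\tilde\Phi_t=\Phi-(-1)^tb$.

The method of [1] evaluates the current point at even times and the trial point at odd times. It therefore moves only if $\Phi$ decreases by at least $2b$. Along a unit direction $v$ from $x_0$, the largest possible decrease is $\langle-g,v\rangle_+^2/(2L)$. By Lemma A.2(iii), this reaches $2b$ with probability at most $e^{-pLb/\|g\|^2}=1/T$.

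Thus, for any probing schedule, the method stays at $x_0$ with probability at least $1/2$. Its expected gradient norm is at least $\frac12\sqrt{pLb/\log T}$ at every even time. In contrast, (3.4) is $O(p^{1/4}\sqrt{Lb})$ once $T\ge p^{3/2}$. □

### 3.2. Constant probing in many directions

When drift is slow, there is time to look for a direction that is unusually well aligned with the gradient. A single large error could spoil this selection. We prevent that by repeating the evaluations in random order and taking medians.

For $\lambda\in[1,p]$, let $\alpha=\sqrt{\lambda/p}$ and $M=\lceil16e^\lambda\rceil$. Let $m$ be the smallest odd integer with $m\ge\log(4M)$, and put $n=mM$. Then
$$M\le17e^\lambda,\qquad\log(2M)\le5\lambda,\qquad m\le8\lambda,\qquad n\le136\lambda e^\lambda.\tag{3.5}$$

> **Algorithm 2 (Median search).** Given $\lambda$ and $r>0$, for $t=0,n,2n,\dots$:
> 1. Draw $v_1,\dots,v_M$ independently and uniformly from $\mathbb S$.
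> 2. Perform $m$ sweeps. Each sweep queries the $M$ points $x_t+rv_i$ in a fresh, uniformly random order.
> 3. Let $\hat y_i$ be the median of the $m$ values observed at $x_t+rv_i$, and let $i^\star$ minimize $\hat y_i$.
> 4. Set $x_{t+n}=x_t+\alpha r\,v_{i^\star}$.

**Theorem 3.3 (Stationarity of Algorithm 2).** If $n$ divides $T$, then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi_t(u_t)\|\le90Lr+\frac{3600}{rT}\Big(pe^\lambda V_T+\sqrt{\frac p\lambda}\,B_T\Big).$$

*Proof.* Fix a round $\{t,\dots,t+n-1\}$ and condition on the preceding history. Let $g=\nabla\Phi_t(x_t)$. Let $\bar b$ be the average of the error bounds in the round, and let $\bar d=D_{t+n}-D_t$.

*Accuracy of the medians.* Call a time $t'$ in the round bad if $b_{t'}>41\bar b$. The bad times form a deterministic set of size at most $n/41$. For fixed $i$, the events that point $i$ is queried at a bad time are independent across sweeps, and their probabilities sum to at most $m/41$. By the Chernoff bound, at least $m/2$ of them occur with probability at most
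$$(2e/41)^{m/2}\le e^{-m}\le\frac1{4M}.$$
Let $G$ be the event that, for every $i$, fewer than half of the queries of point $i$ fall at bad times. Then $\mathbb P(G)\ge3/4$. The event $G$ depends only on the orders, so it is independent of the directions. On $G$,
$$|\hat y_i-\Phi_t(x_t+rv_i)|\le\beta:=41\bar b+\bar d\qquad\text{for all }i.$$

*Quality of the selected direction.* Write $\Phi_t(x_t+rv)=\text{const}+r\langle g,v\rangle+\psi(v)$, where $\psi$ has mean zero on $\mathbb S$. The function $\psi$ is $Lr^2$-Lipschitz on the unit ball. Lemma A.2(iii) and (3.5) give $\mathbb E\max_i|\psi(v_i)|\le5Lr^2\alpha$.

Let $\mu=\mathbb E\max_i\langle g,v_i\rangle=-\mathbb E\min_i\langle g,v_i\rangle$. By Lemma A.2(ii), each of the inequalities
$$\max_i\langle g,v_i\rangle\ge\alpha\|g\|/2,\qquad\min_i\langle g,v_i\rangle\le-\alpha\|g\|/2$$
fails with probability at most $(1-e^{-\lambda}/8)^M\le e^{-2}$. The maximum minus the minimum is always nonnegative, so $2\mu\ge(1-2e^{-2})\alpha\|g\|$. In particular, $\mu\ge\alpha\|g\|/4$.

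On $G$, the definition of $i^\star$ implies
$$\langle g,v_{i^\star}\rangle\le\min_i\langle g,v_i\rangle+\frac2r\Big(\max_i|\psi(v_i)|+\beta\Big).$$
Off $G$, we use $\langle g,v_{i^\star}\rangle\le\max_i\langle g,v_i\rangle$. By independence,
$$\mathbb E\langle g,v_{i^\star}\rangle\le-(2\mathbb P(G)-1)\mu+10Lr\alpha+\frac{2\beta}r\le-\frac{\alpha\|g\|}8+10Lr\alpha+\frac{2\beta}r.$$

*Summation.* Smoothness now gives
$$\mathbb E[\Phi_t(x_t)-\Phi_t(x_{t+n})]\ge\frac{\alpha^2r}8\|g\|-11L\alpha^2r^2-2\alpha\beta.$$
Over all rounds, the values of $\beta$ sum to $41B_T/n+D_T$. Lemma A.1(i) and $\alpha D_T\le V_T$ yield
$$\frac nT\sum_{\text{rounds}}\mathbb E\|g\|\le88Lr+\frac1{rT}\Big(\frac{24nV_T}{\alpha^2}+\frac{656B_T}\alpha\Big).$$
For each time $t'$ in a round, Lemma A.1(iii) gives
$$\|\nabla\Phi_{t'}(u_{t'})\|\le\|g\|+Lr+\sqrt{8L\bar d}\le\|g\|+2Lr+2\bar d/r.$$
Passing to the queried points therefore adds at most $2Lr+2nV_T/(rT)$. The claim follows from $n\le n/\alpha^2\le136pe^\lambda$. ∎

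Increasing $\lambda$ lowers the cost of oracle errors by $\sqrt\lambda$ and raises the cost of drift by $e^\lambda$. Section 4 shows that balancing these two effects is optimal.

### 3.3. Self-tuned probing

The best radius depends on budgets that may be unknown. The next method tries a random multiple of a base radius. It moves only when the observed difference is too large to be a typical effect of curvature, and accepted radii feed back into the base radius.

> **Algorithm 3 (Self-tuned mirrored search).** Given $L$ and any $r_0>0$, set $S_1=r_0^2$. For $k=1,2,\dots$, with $t=2k-2$:
> 1. Draw $v$ uniformly from $\mathbb S$. Independently draw $J\ge1$ with $\mathbb P(J=j)=\frac1{j(j+1)}$.
> 2. Set $\rho_k=\sqrt{S_k}/k$, $r_k=2^J\rho_k$, and $\nu=\min\{J,p\}$.
> 3. Query $u_t=x_t+r_kv$ and $u_{t+1}=x_t-r_kv$. Let $Y=y_t-y_{t+1}$.
> 4. If $|Y|>10Lr_k^2\sqrt{\nu/p}$, *accept*: set $x_{t+2}=x_t-\operatorname{sgn}(Y)r_kv/\sqrt p$ and $S_{k+1}=S_k+kr_k^2$. Otherwise set $x_{t+2}=x_t$ and $S_{k+1}=S_k$.

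Let $A_k$ be the acceptance event, and let $\mathbb E_k$ denote expectation given the history before iteration $k$. We keep the notation $g,h,\beta_t$ from the proof of Theorem 3.1. For $T=2K$, put
$$Q_K=\sum_{k\le K}r_k^2\mathbf 1_{A_k},\qquad U_T=pV_T+\sqrt pB_T+Lr_0^2.$$

**Lemma 3.4 (Accepted steps).**

(i) $L\,\mathbb EQ_K\le4U_T$ and $L\sum_{k\le K}\mathbb E\rho_k^2\le6U_T$.

(ii) Condition on the history and on $J=j$. Let $r=2^j\rho_k$, and suppose $\sqrt p\,\beta_t\le Lr^2$. The acceptance probability is at least $e^{-j/9}/5$ if $\|g\|\ge60Lr$, and at least $1/6$ if $\|g\|\ge60\sqrt j\,Lr$.

*Proof.* Let $H=\sqrt p\,|h(v)|/(Lr_k^2)$. Then $H\le\sqrt p$. Given the history and $J$, Lemma A.2(iii) yields
$$\mathbb P(H>z)\le2e^{-z^2/16}.\tag{3.6}$$

(i) On $A_k$, inequality (3.3) with $\eta=r_k/\sqrt p$ gives
$$2p[\Phi_t(x_t)-\Phi_t(x_{t+2})]\ge Lr_k^2(10\sqrt\nu-H-1)-\sqrt p\,\beta_t.$$
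Since $\nu\ge1$, the following holds whether or not the step is accepted:
$$Lr_k^2\mathbf 1_{A_k}\le2p[\Phi_t(x_t)-\Phi_t(x_{t+2})]+\sqrt p\,\beta_t+Lr_k^2(H-8\sqrt\nu)_+.\tag{3.7}$$
For $J=j\le p$, integrating (3.6) shows that $(H-8\sqrt\nu)_+$ has conditional mean at most $2e^{-4j}$. For $j>p$, it vanishes. Hence
$$\mathbb E_k\big[r_k^2(H-8\sqrt\nu)_+\big]\le2\rho_k^2\max_{j\ge1}(4e^{-4})^j\le\rho_k^2/4.$$
Also, $\sum_{k>i}k^{-2}\le1/i$ implies
$$\sum_{k\le K}\rho_k^2\le2r_0^2+Q_{K-1}.\tag{3.8}$$
Sum (3.7), apply Lemma A.1(i) pathwise, and then take expectations. This gives
$$L\,\mathbb EQ_K\le3U_T+\tfrac14L\,\mathbb EQ_{K-1}.$$
Since $Q_0=0$ and $U_T$ is nondecreasing, induction proves the first bound. The second follows from (3.8).

(ii) Take $\lambda=\nu/9$ in the first case and $\lambda=1/9$ in the second. In both cases, $\|g\|\sqrt\lambda\ge20\sqrt\nu\,Lr$. By Lemma A.2(ii) and symmetry,
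$$\mathbb P\Big(2r|\langle g,v\rangle|\ge20Lr^2\sqrt{\nu/p}\Big)\ge e^{-\lambda}/4.$$
By (3.6), $\mathbb P(H>8\sqrt\nu)\le2e^{-4\nu}\le e^{-\lambda}/20$. So, with probability at least $e^{-\lambda}/5$, inequality (3.2) gives $|Y|\ge(20-8-1)Lr^2\sqrt{\nu/p}$, and the step is accepted. ∎

**Theorem 3.5 (Stationarity with unknown budgets).** Let $T=2K$, and let $N_T$ be the number of $k\le K$ with $V_{2k-2}>Lr_0^2k$. Algorithm 3 satisfies
$$\frac2T\sum_{t\in[T]_2}\mathbb E\|\nabla\Phi_t(x_t)\|\le C\sqrt{\frac{LU_T}T}+\frac{4N_T\sqrt{LV_T}}T.$$

*Proof.* At iteration $k$, Cauchy–Schwarz gives $\|x_t-x_0\|\le\sqrt{kS_k}=k^{3/2}\rho_k$. By Lemma A.1(ii),
$$\|g\|\le\sqrt{2LV_t}+Lk^{3/2}\rho_k.\tag{3.9}$$
We claim that
$$\|g\|\le120L\rho_k+120\sqrt{L\sqrt p\,\beta_t}+CL\,\mathbb E_k\big[\sqrt{S_{k+1}}-\sqrt{S_k}\big]+2\sqrt{LV_t}\,\mathbf 1_{\{V_t>Lr_0^2k\}}.\tag{3.10}$$
All four terms are nonnegative, so we may assume that $\|g\|$ exceeds the sum of the first two.

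Suppose first that $\|g\|>60Lk^{3/2}\rho_k$. Then (3.9) gives $\|g\|\le2\sqrt{LV_t}$. Since $k^{3/2}\rho_k\ge r_0\sqrt k$, it follows that $V_t>Lr_0^2k$, and (3.10) holds.

Otherwise, choose $j\ge1$ such that $r=2^j\rho_k$ satisfies $60Lr\le\|g\|<120Lr$. Then $2^j\le k^{3/2}$ and $\sqrt p\,\beta_t\le Lr^2$. By Lemma 3.4(ii), the event $\{J=j\}\cap A_k$ has conditional probability at least
$$\frac{e^{-j/9}}{5j(j+1)}\ge c\,2^{-j/3}.$$
On this event, the inequality $\sqrt{a^2+b^2}-a\ge\frac13\min\{b^2/a,b\}$, with $a=k\rho_k$ and $b=\sqrt k\,r$, gives
$$\sqrt{S_{k+1}}-\sqrt{S_k}\ge\frac r3\min\{2^j,\sqrt k\}\ge\frac r3\,2^{j/3}.$$
The expected increment is therefore at least $cr\ge c\|g\|/(120L)$, which proves (3.10).

Now sum (3.10) over $k\le K$ and take expectations. The first two terms contribute at most $C\sqrt{KLU_T}$, by Cauchy–Schwarz and Lemma 3.4(i). The third telescopes. It obeys the same bound, because $S_{K+1}\le r_0^2+KQ_K$. The fourth contributes at most $2N_T\sqrt{LV_T}$. Divide by $K$. ∎

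If $D_T=o(T)$, then $N_T$ stays bounded and the last term of the theorem is of lower order. If also $B_T=o(T)$, the average gradient norm tends to zero. As in (1.1), this guarantee concerns the retained points. The probes of Algorithm 3 can occasionally be far from them.

### 3.4. Regret analysis

The same method controls the sum of squared gradient norms, which is the local regret of [4] with window length one.

**Proposition 3.6 (Local regret).** For even $T\ge2$, let $\Gamma_T=\log\big(2T+V_T/(Lr_0^2)\big)$. Algorithm 3 satisfies
$$\sum_{t\in[T]_2}\mathbb E\|\nabla\Phi_t(x_t)\|^2\le CL\big(pV_T+\sqrt pB_T+Lr_0^2\big)\Gamma_T^3.$$

*Proof.* Suppose $\|g\|\ge120L\rho_k$. Let $j\ge1$ be the largest integer with $60\sqrt j\,2^jL\rho_k\le\|g\|$, and set $r=2^j\rho_k$. Maximality gives $\|g\|^2\le CjL^2r^2$. Inequality (3.9) and $\rho_k\ge r_0/k$ give $j\le C\Gamma_T$.

Either $Lr^2<\sqrt p\,\beta_t$, or Lemma 3.4(ii) gives $\mathbb E_k[r_k^2\mathbf 1_{A_k}]\ge r^2/(6j(j+1))$. Including the case $\|g\|<120L\rho_k$, we always have
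$$\|g\|^2\le CL\,\Gamma_T^3\Big(L\rho_k^2+\sqrt p\,\beta_t+L\,\mathbb E_k[r_k^2\mathbf 1_{A_k}]\Big).$$
Sum over $k$ and apply Lemma 3.4(i). ∎

For comparison, the untuned bound in [1] is $O(\sqrt{pT}(\log T+D_T+B_T))$ and assumes uniformly bounded gradients.

## 4. Lower bounds and the minimax rate

### 4.1. Hiding a vector from linear queries

Consider the following game. A vector $\theta\sim\mathcal N(0,I/p)$ is hidden, and $\tau\ge0$ is fixed. A randomized player adaptively chooses $a_1,\dots,a_N$ in the unit ball. The responder maintains an orthogonal projector, starting from $P_0=0$. At step $i$ it computes $z_i=\langle\theta,(I-P_{i-1})a_i\rangle$ and answers
$$\langle\theta,P_{i-1}a_i\rangle+\operatorname{sgn}(z_i)(|z_i|-\tau)_+.\tag{4.1}$$
This answer is continuous in $a_i$ and lies within $\tau$ of $\langle\theta,a_i\rangle$.

Call step $i$ a *leak* if $|z_i|>\tau$. After a leak, $P_i$ projects onto $\operatorname{range}(P_{i-1})+\operatorname{span}(a_i)$. Otherwise $P_i=P_{i-1}$. At the end, the player outputs an estimate $w$.

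**Lemma 4.1 (Estimation is slow).** Let $q=e^{-p\tau^2/2}$. If $Nq\le p/50$, then
$$\mathbb P(\|\theta-w\|\le1/40)\le0.36.$$
If $Nq\le1/50$, the same bound holds for the responder that keeps $P_i\equiv0$.

*Proof.* Fix the player's randomness. Conditioning on the absence of leaks would destroy Gaussianity, so we compare the true run with a family of auxiliary runs.

For $E\subseteq\{1,\dots,N\}$, define the $E$-run, with the same $\theta$ and the same player, as follows. For $i\in E$, the responder answers (4.1) and enlarges the projector, whatever the value of $z_i$. For $i\notin E$, it answers $\langle\theta,P_{i-1}a_i\rangle$ and keeps the projector. Let $w_E$ be the resulting estimate.

In the $E$-run, let $\mathcal G_i=\sigma(z_j:j\in E,\ j\le i)$. By induction on $i$:

- the first $i$ answers, $P_i$, and $P_i\theta$ are $\mathcal G_i$-measurable;
- given $\mathcal G_i$, the vector $(I-P_i)\theta$ has law $\mathcal N(0,(I-P_i)/p)$.

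Indeed, a step outside $E$ reveals nothing new. A step in $E$ reveals at most one coordinate of the remaining isotropic Gaussian, along a direction determined by the past.

Let $F_E\in\mathcal G_N$ be the event that $|z_i|>\tau$ for all $i\in E$ in the $E$-run. Each such $z_i$ is conditionally centered Gaussian with variance at most $1/p$. Therefore $\mathbb P(F_E)\le q^{|E|}$.

*Many leaks.* Put $k=\lfloor p/2\rfloor+1$. Suppose the true run has at least $k$ leaks, and let $E$ consist of the first $k$. The true run agrees with the $E$-run up to step $\max E$, so $F_E$ occurs. This case has probability at most
$$\binom Nkq^k\le\Big(\frac{eNq}k\Big)^k\le\frac e{25}<0.11.$$

*Few leaks.* Otherwise, let $E$ be the set of all leaks. Then $|E|\le p/2$, the event $F_E$ occurs, and $w=w_E$.

For a standard Gaussian $\zeta\in\mathbb R^{p'}$ and any fixed $w'$, one has $\mathbb Ee^{-400\|\zeta-w'\|^2}\le801^{-p'/2}$. For each fixed $E$ with $|E|\le p/2$, apply this to $\sqrt p\,(I-P_N)\theta$, whose dimension is $p'\ge p/2$. Markov's inequality gives
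$$\mathbb P\big(\|\theta-w_E\|\le1/40\ \big|\ \mathcal G_N\big)\le(e/801)^{p/4}.$$
Summing over $E$, the probability of success with few leaks is at most
$$(1+q)^N(e/801)^{p/4}\le(e^{1.08}/801)^{p/4}\le4^{-p}\le\tfrac14.$$

Finally, suppose $P_i\equiv0$. The true run then agrees with the $\emptyset$-run except with probability at most $Nq\le1/50$. The $\emptyset$-run succeeds with probability at most $1/4$. ∎

The projector forces the player to obtain order $p$ leaks instead of one. This is what produces the precise logarithm $\ell$ in (2.1).

### 4.2. A lower bound for all algorithms

**Theorem 4.2 (Lower bound).** For all $p,T\ge1$, $L,V>0$, and $B\ge0$, there is a distribution over instances with $V_T\le V$ and $B_T\le B$ that has the following property. For every algorithm, every $t<T$, and every point $\hat x_t$ computed from $y_0,\dots,y_{t-1}$ and private randomness,
$$\mathbb E\|\nabla\Phi_t(\hat x_t)\|\ge c\,\varepsilon_\star.$$
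The expectation is over the instance and the algorithm.

*Proof.* Translate so that $x_0=0$.

*The losses.* Let $\omega=\sqrt{1+\|u\|^2}$ and $a(u)=u/\omega$. For $\|\theta\|\le3$, set
$$f_\theta(u)=5\|u\|^2+\langle\theta,a(u)\rangle.$$
Then $f_\theta(0)=0$, $f_\theta\ge-3$, and $|f_\theta-f_{\theta'}|\le6$. The second derivative of $\langle\theta,a(\cdot)\rangle$ along a unit vector $z$ is
$$-\frac{2\langle\theta,z\rangle\langle u,z\rangle+\langle\theta,u\rangle}{\omega^3}+\frac{3\langle\theta,u\rangle\langle u,z\rangle^2}{\omega^5}.$$
Its absolute value is at most $6\|\theta\|\|u\|/\omega^3\le9$. Thus $I\preceq\nabla^2f_\theta\preceq19I$.

The Jacobian $Da(u)$ is symmetric, with eigenvalues in $[\omega^{-3},\omega^{-1}]$. With $w(u)=-10\,Da(u)^{-1}u$,
$$\nabla f_\theta(u)=10u+Da(u)\theta=Da(u)\big(\theta-w(u)\big).$$
If $\|u\|>1$, the first expression has norm at least $7$. If $\|u\|\le1$, the second has norm at least $\|\theta-w(u)\|/3$. Hence
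$$\|\theta-w(u)\|>1/40\quad\Longrightarrow\quad\|\nabla f_\theta(u)\|\ge1/120.\tag{4.2}$$

*The instance.* Fix $s>0$ and $\tau\ge0$. Let $\gamma=\sqrt{L/(19s)}$, and divide time into phases of length
$$n=\Big\lceil\frac p{50}\,e^{p\tau^2/2}\Big\rceil.$$
For each phase, independently draw $\theta\sim\mathcal N(0,I/p)$, and replace it by $0$ if $\|\theta\|>3$. During that phase, use the $L$-smooth loss $\Phi_t(u)=sf_\theta(\gamma u)$. The oracle replaces the term $\langle\theta,a(\gamma u)\rangle$ by the answer (4.1), and it resets the projector at the start of each phase. With $\Phi_{\rm low}=-3s$ and $b_t=s\tau$, every realization satisfies
$$V_T\le3s+6sT/n,\qquad B_T=s\tau T.\tag{4.3}$$

At time $t$, at most $n-1$ answers from the current phase have been seen. Earlier phases are independent of the current $\theta$ and can be treated as the player's randomness. Apply Lemma 4.1 to the estimate $w(\gamma\hat x_t)$. The actual run agrees with the game whenever the Gaussian draw has norm at most $3$, which by Markov's inequality fails with probability at most $1/9$. Since $0.36+1/9<1/2$, implication (4.2) gives
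$$\mathbb E\|\nabla\Phi_t(\hat x_t)\|\ge\frac{s\gamma}{240}=\frac1{240}\sqrt{\frac{Ls}{19}}.\tag{4.4}$$

*The parameters.* We use three choices, omitting the last two if $B=0$.

(a) Take $\tau=0$ and $s=\min\{V/6,\ pV/(600T)\}$. Since $n\ge p/50$, (4.3) gives $V_T\le V$ and $B_T=0$.

(b) Take $\tau=\sqrt{2\ell/p}$ and $s=\min\{V/6,\ B\sqrt{p/\ell}/(600T)\}$. Then $B_T\le B$. Also $n\ge pe^\ell/50\ge\sqrt pB/(50V)$. Since $\ell\ge1$, we get $6sT/n\le V/2$, so $V_T\le V$.

(c) Take $s=\min\{V/6,\ B/(600T)\}$, use a single phase, and let the oracle return only $5s\|\gamma u\|^2$. Then $V_T=3s\le V$ and $B_T\le3sT\le B$. The answers are independent of $\theta$, so (4.4) follows from Lemma 4.1 with $N=0$.

Because $\sqrt{p/\Lambda}=\max\{1,\sqrt{p/\ell}\}$, the largest of these values of $s$ is at least $\min\{V,W/T\}/1200$. Substituting it in (4.4) proves the theorem. ∎

Consequently, for any algorithm and any fixed averaging weights, some deterministic instance makes the weighted average of the expected gradient norms at least $c\varepsilon_\star$. Such weighted averages are the quantities bounded in (1.1). The hard losses are strongly convex, so convexity would not improve the rate.

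### 4.3. The minimax rate

**Theorem 4.3 (Solution of Problem 2.3).** For all $p,T\ge1$, $L,V>0$, and $B\ge0$,
$$c\,\varepsilon_\star\le\mathcal R\le C\,\varepsilon_\star.$$
The upper bound is attained either by Algorithm 2 or by remaining at $x_0$.

*Proof.* For the lower bound, apply Theorem 4.2 with $\hat x_t=u_t$ and average over $t$.

For the upper bound, take $\lambda=\max\{1,\Lambda/2\}\in[1,p]$, and write $X=B/(\sqrt pV)$. Since $1\le\Lambda\le\ell\le e+X$,
$$e^\lambda\le e+\sqrt{e+X}\le e+\frac{e+X}{\sqrt\ell}\le2e+\frac X{\sqrt\Lambda}.$$
Therefore
$$pe^\lambda V+B\sqrt{p/\lambda}\le6W.\tag{4.5}$$
By (3.5), the round length of Algorithm 2 satisfies $n\le136pe^\lambda\le816W/V$.

If $T\le816W/V$, query $x_0$ at every time. Lemma A.1(ii) bounds every gradient norm by $\sqrt{2LV}\le C\varepsilon_\star$.

Otherwise $n\le T$ and $\varepsilon_\star^2=LW/T$. Let $T'\in[T,2T]$ be a multiple of $n$. For $t\ge T$, set $\tilde\Phi_t=\Phi_t=\Phi_T$. This changes neither the budgets nor the first $T$ queries. Apply Theorem 3.3 at horizon $T'$ with $r=\sqrt{W/(LT)}$. By (4.5), the average over the first $T$ times is at most $C\sqrt{LW/T}$. ∎

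Oracle errors thus have no effect on the order of $\mathcal R$ as long as $B=O(\sqrt pV)$. Beyond that point, their coefficient decreases slowly from $\sqrt p$ to $1$ as $B/V$ grows.

**Remark 4.4 (Oblivious oracles).** Constructions (a) and (c) are oblivious. In (b), one may instead keep $P_i\equiv0$, replace $\ell$ by $\ell'=\log(e+\sqrt pB/V)$, and take $n=\lceil e^{\ell'}/50\rceil$. The second part of Lemma 4.1 applies, and still $n\ge\sqrt pB/(50V)$.

Theorem 4.2 therefore holds for oblivious oracles with $\ell'$ in place of $\ell$, and $\ell'\le\ell+\log p$. The order is unchanged if $B=O(\sqrt pV)$, or if $B\ge p^{1/2+\xi}V$ for a fixed $\xi>0$. In the remaining range, our bounds for oblivious oracles differ by a factor of at most $C(1+\log p)^{1/4}$. □

## 5. Conclusions

We determined the best achievable average stationarity under cumulative drift and cumulative oracle error, in every dimension and up to universal constants. The factor $p$ that (1.1) places on drift is necessary. The factor $p$ that it places on oracle error can be reduced to $\sqrt{p/\Lambda}$, and no further. Two-point methods attain the factor $\sqrt p$, even when the budgets and the horizon are unknown.

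Three questions remain. Our lower bound may spend the joint budget $V$ on drift, so it does not determine the rate when $\Delta$ and $D_T$ are constrained separately. The logarithm for oblivious oracles is undetermined in the range described in Remark 4.4. Finally, we do not know whether the gain from $\Lambda$ can be obtained without knowing the budgets.

## Appendix A. Auxiliary results

### A.1. Consequences of smoothness and bounded drift

**Lemma A.1.**

(i) For any times $0=t_0<\dots<t_K=T$ and any points $x_{t_1},\dots,x_{t_K}$,
$$\sum_{k<K}\big[\Phi_{t_k}(x_{t_k})-\Phi_{t_k}(x_{t_{k+1}})\big]\le V_T.$$

(ii) $\|\nabla\Phi_t(x_0)\|^2\le2LV_t$.

(iii) For $t'\ge t$ and all $u$, $\|\nabla\Phi_{t'}(u)-\nabla\Phi_t(u)\|^2\le8L(D_{t'}-D_t)$.

*Proof.* For (i), use $\Phi_{t_k}\ge\Phi_{t_{k+1}}-(D_{t_{k+1}}-D_{t_k})$ and telescope.

If $f$ has a $\kappa$-Lipschitz gradient, one gradient step shows that $\|\nabla f(u)\|^2\le2\kappa(f(u)-\inf f)$. Taking $f=\Phi_t$ gives (ii). For (iii), take $f=\Phi_{t'}-\Phi_t$, for which $\kappa=2L$ and $|f|\le D_{t'}-D_t$. ∎

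### A.2. Uniform random directions

**Lemma A.2.** Let $v,v_1,\dots,v_M$ be uniform on $\mathbb S$, and let $g\in\mathbb R^p$.

(i) $\mathbb E|\langle g,v\rangle|\ge\sqrt{2/(\pi p)}\,\|g\|$.

(ii) For $0<\lambda\le p$, $\ \mathbb P\big(\langle g,v\rangle\ge\frac12\|g\|\sqrt{\lambda/p}\big)\ge e^{-\lambda}/8$.

(iii) If $h$ is $\kappa$-Lipschitz on $\mathbb S$ and $\mathbb Eh(v)=0$, then for $z\ge0$,
$$\mathbb Eh(v)^2\le\frac{2\kappa^2}p,\qquad\mathbb P(h(v)\ge z)\le e^{-pz^2/(4\kappa^2)},\qquad\mathbb E\max_i|h(v_i)|\le2\kappa\sqrt{\frac{\log(2M)}p}.$$

*Proof.* For (i) and (ii), we may take $g$ to be the first basis vector. Write $v=Z/\|Z\|$ with $Z\sim\mathcal N(0,I)$. Since $v$ and $\|Z\|$ are independent,
$$\sqrt{2/\pi}=\mathbb E\|Z\|\,\mathbb E|\langle g,v\rangle|\le\sqrt p\,\mathbb E|\langle g,v\rangle|.$$
This proves (i).

The event in (ii) occurs if $Z_1\ge\sqrt\lambda$ and $\sum_{i\ge2}Z_i^2\le2p$. These two events are independent, and the second has probability at least $1/2$ by Markov's inequality. Polar coordinates in the plane give
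$$\mathbb P(Z_1\ge\sqrt\lambda)=\frac1\pi\int_0^{\pi/2}e^{-\lambda/(2\sin^2\varphi)}\,d\varphi\ge\frac{e^{-\lambda}}4,$$
where we kept only $\varphi\ge\pi/4$.

For (iii), we use a standard consequence of the logarithmic Sobolev inequality on the sphere [20, 21]: for $p\ge2$ and all real $s$,
$$\mathbb Ee^{sh(v)}\le e^{s^2\kappa^2/(2(p-1))}\le e^{s^2\kappa^2/p}.$$
For $p=1$, the last bound holds because $h(v)$ is symmetric and bounded by $\kappa$. The variance bound follows by expanding at $s=0$, and the tail bound by Markov's inequality. Jensen's inequality gives $\mathbb E\max_i|h(v_i)|\le\log(2M)/s+s\kappa^2/p$ for $s>0$, and optimizing over $s$ finishes the proof. ∎
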